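\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.05in]{geometry}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\att}{\tau}
\newcommand{\est}{\hat{\tau}}
\newcommand{\pbar}{\bar{\pi}}
\newcommand{\Treated}{\mathcal{T}}
\newcommand{\Good}{\mathcal{E}_n}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{\textbf{A short proof of the inconsistency of\\matching without replacement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of S\"avje's formula for the asymptotic bias of propensity score matching without replacement.
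The proof counts the controls that are left unmatched, whose distribution is determined by one deterministic inequality and the Glivenko--Cantelli theorem.
It requires no continuity of the outcome regression, shows that the estimator converges in $L^1$, and applies to greedy as well as optimal matching.
\end{abstract}

\section{Introduction}

Pair matching estimates a treatment effect by comparing every treated unit with a control that resembles it.
When no control may be used twice, the supply of good comparisons runs out wherever the propensity score exceeds one-half.
\citet[Proposition~1]{Savje2022} showed that this shortage generally makes optimal propensity score matching inconsistent for the average effect on the treated, and he found the limiting bias explicitly.
Other large-sample studies allow controls to be reused \citep{Abadie2006} or let them vastly outnumber the treated units \citep{Abadie2012}.
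\citet{Guo2023} examine what the shortage does to randomization tests, and \citet{Jin2026} studies balance and inference when it is assumed away.

The aim here is to prove S\"avje's result by a simpler route.
His proof, the only one I know of, splits the sample at a threshold score and analyzes the matches on each side.
Above the threshold, a lemma on crossing matches and a case analysis over shrinking neighborhoods show that nearly all controls are used.
Below it, a comparison with an auxiliary matching built on a growing number of bins shows that the matches are close.
In the arXiv version, the argument takes fourteen lemmas besides the one on crossing matches.

The proof below never estimates the distance between matched units.
The estimator depends on the matching only through the set of discarded controls, and that set can be located by counting.
A matched pair cannot straddle a discarded control, since the treated unit would have been better served by that control.
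At the score of a discarded control, the number of discarded controls further up therefore equals, apart from ties, the number of controls further up minus the number of treated units further up.
The latter quantity is a sum of independent variables that does not involve the matching.

The ingredients have precedents.
S\"avje observes that pairs do not straddle unmatched controls, and he combines this with a running count of the two groups in the upper part of his sample.
\citet{Akbarpour2021} use the same property of greedy matching on a line.
\citet[Proposition~1]{Zhai2024} state the counting identity for optimal matchings of uniformly distributed points.
The step added here is Lemma~\ref{lem:count}, which turns the count into a two-sided bound that holds at all scores at once, with or without ties.
This one inequality replaces both halves of the earlier analysis.

\section{Illustration}\label{sec:illustration}

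The counting argument can be seen in a sample of one hundred units with three distinct scores.
\begin{center}
\begin{tabular}{lrrr}
\toprule
Propensity score & $0.1$ & $0.3$ & $0.8$ \\
\midrule
Treated units & $5$ & $12$ & $8$ \\
Controls & $45$ & $28$ & $2$ \\
Controls minus treated units, at this score or above & $50$ & $10$ & $-6$ \\
\bottomrule
\end{tabular}
\end{center}
An optimal matching leaves $50$ controls unmatched.
None of them has score $0.8$, because all eight treated units there would then have to be matched exactly.
If one has score $0.3$, no treated unit at or above $0.3$ is matched below it, so at most $10$ unmatched controls have that score.
If one has score $0.1$, the five treated units there are matched exactly, so at most $40$ unmatched controls have that score.
The bounds sum to $50$, so both are attained.
The numbers of unmatched controls at or above the three scores are thus $50$, $10$ and $0$, which is the positive part of the last row of the table.

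\section{Preliminaries}

\subsection{Notation and conditions}

Units $i = 1, \dotsc, n$ are independent draws of $\{X, W, Y(0), Y(1)\}$, consisting of a covariate, a binary treatment and two potential outcomes.
The observed outcome is $Y = Y(W)$, the propensity score is $\Pi = \pr(W = 1 \mid X)$, and $\pbar = \pr(W = 1)$.
The target is
\[
\att = \E\{Y(1) - Y(0) \mid W = 1\}.
\]

Write $\Treated$ for the set of treated units, $N_1$ for its size, and $\Good$ for the event $1 \leq N_1 \leq n/2$.
On $\Good$, a matching is an injection $m$ from $\Treated$ to the controls, and the estimator is
\[
\est = \frac{1}{N_1} \sum_{i \in \Treated} \bigl(Y_i - Y_{m(i)}\bigr).
\]
Let $V_i$ be the indicator that unit $i$ is an unmatched control.
Outside $\Good$, set $\est = 0$ and $V_i = 0$ for all $i$.
The standing assumptions are those of \citet[Condition~1]{Savje2022}.

\begin{condition}\label{cond:regular}
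(i) $Y(0)$ and $W$ are independent given $X$;
(ii) $\Pi \leq 1 - \eta$ almost surely for some $\eta > 0$;
(iii) $0 < \pbar < 1/2$;
(iv) $\E(Y^2) < \infty$.
\end{condition}

\subsection{Convergence in probability and bias}

It is easier to find the probability limit of $\est$ than the limit of its expectation, because the random denominator then causes no trouble.
The two limits agree when the second moments are bounded.
The next lemma, a finite-sample version of S\"avje's variance bound, shows that they are.
It is proved in the supplement, as are the results that follow it.

\begin{lemma}\label{lem:moment}
Given Condition~\ref{cond:regular}, $\E(\est^2) \leq 4 \E(Y^2) / \pbar$ for every $n$ and every way of choosing the matching.
\end{lemma}

\subsection{Matching on the score}

Throughout, the matching is a measurable function of the scores and treatments $(\Pi_i, W_i)_{i \leq n}$, as it is in S\"avje's proof.\footnote{%
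This includes the breaking of ties, and some such convention is necessary.
If $\Pi$ is constant, every matching is optimal, and a rule that favors controls with large $X$ can create a bias of its own.}
An optimal matching \citep{Rosenbaum1989} minimizes $\sum_{i \in \Treated} |\Pi_i - \Pi_{m(i)}|$.
Only one consequence of optimality is needed, and its name is borrowed from the study of matching markets.

\begin{definition}\label{def:nonwasteful}
A matching is non-wasteful if $|\Pi_i - \Pi_{m(i)}| \leq |\Pi_i - \Pi_j|$ for every treated unit $i$ and every unmatched control $j$.
\end{definition}

An optimal matching is non-wasteful, since otherwise replacing $m(i)$ by $j$ would reduce the sum.
So is greedy matching, in which the treated units take the nearest available control one at a time \citep{Rubin1973}, because a control that is unmatched at the end was available at every step.

\section{Limit of the matching estimator}

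Let $A$ be the set of $p$ with $\pr(\Pi \geq p) > 0$ and $\pr(W = 1 \mid \Pi \geq p) \geq 1/2$.
It is empty exactly when $\pr(\Pi \geq 1/2) = 0$.
S\"avje's threshold is $p^* = \inf A$, with $p^* = 1/2$ when $A$ is empty.
The following is his Condition~3.

\begin{condition}\label{cond:closed}
Either $A$ is empty or $p^* \in A$.
\end{condition}

The argument compares the surplus of controls at or above a score $t$ with the unmatched controls there:
\[
S_n(t) = \frac{1}{n} \sum_{i=1}^n (1 - 2W_i) \ind{\Pi_i \geq t},
\qquad
U_n(t) = \frac{1}{n} \sum_{i=1}^n V_i \ind{\Pi_i \geq t}.
\]
With $h(p) = (1 - 2p) \ind{p < p^*}$, their population counterparts will be
\[
s(t) = \E\{(1 - 2\Pi) \ind{\Pi \geq t}\},
\qquad
u(t) = \E\{h(\Pi) \ind{\Pi \geq t}\}.
\]
Here $s(t) = \E\{S_n(t)\}$, because $\E(W \mid \Pi) = \Pi$.

\begin{lemma}\label{lem:threshold}
Given Conditions~\ref{cond:regular} and~\ref{cond:closed}, $0 \leq p^* \leq 1/2$ and $s(p^*) = 0$. Moreover,
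\begin{equation}\label{eq:shape}
s(t) = u(t) \quad \text{for } t \leq p^*,
\qquad\quad
s(t) \leq 0 = u(t) \quad \text{for } t > p^*.
\end{equation}
\end{lemma}

In particular, $0 \leq h \leq 1$ on $[0,1]$, so $u$ is nonnegative and nonincreasing, and it is the positive part of $s$.
The next lemma says that $U_n$ is at least as close to $u$ as $S_n$ is to $s$.
It holds sample by sample, and it is the only place where Definition~\ref{def:nonwasteful} is used.

\begin{lemma}\label{lem:count}
Given Conditions~\ref{cond:regular} and~\ref{cond:closed}, every non-wasteful matching satisfies, on $\Good$,
\[
\sup_{0 \leq t \leq 1} |U_n(t) - u(t)| \;\leq\; \Delta_n,
\qquad \text{where} \qquad
\Delta_n = \sup_{0 \leq t \leq 1} |S_n(t) - s(t)|.
\]
\end{lemma}

The Glivenko--Cantelli theorem gives $\Delta_n \to 0$, so the scores of the unmatched controls are asymptotically described by the density $h$ relative to the distribution of $\Pi$.
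To pass from scores to outcomes, approximate $\mu(p) = \E\{Y(0) \mid \Pi = p\}$ by step functions.
No smoothness is needed because each unit has weight at most one.
Such approximation arguments are familiar from nonparametric regression \citep{Stone1977}, and \citet{Guo2023} likewise obtain balance of nonsmooth functions when all scores are below one-half.

\begin{lemma}\label{lem:outcomes}
Given Conditions~\ref{cond:regular} and~\ref{cond:closed}, for a non-wasteful matching,
\[
\frac{1}{n} \sum_{i=1}^n V_i Y_i(0) \to \E\{h(\Pi) \mu(\Pi)\} \quad \text{in } L^1.
\]
\end{lemma}

Everything else in the estimator is an ordinary sample average, and the main result follows.

\begin{proposition}\label{prop:main}
Given Conditions~\ref{cond:regular} and~\ref{cond:closed}, for optimal matching or any other non-wasteful matching on the true propensity score, $\est \to \att + \beta$ in $L^1$, where
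\[
\beta = \frac{\pr(\Pi \geq p^*)}{2 \pbar}
\Bigl[ \E\{Y(0) \mid W = 1, \Pi \geq p^*\} - \E\{Y(0) \mid W = 0, \Pi \geq p^*\} \Bigr],
\]
read as zero if $\pr(\Pi \geq p^*) = 0$.
In particular, $\lim_{n \to \infty} \E(\est) = \att + \beta$, and $\est$ is consistent for $\att$ if and only if $\beta = 0$.
\end{proposition}

The statement about $\E(\est)$ under optimal matching is Proposition~1 of \citet{Savje2022}, which assumes in addition that $\mu$ is Lipschitz continuous.

\section{An atom at the threshold}

Condition~\ref{cond:closed} fails whenever $\Pi$ takes finitely many values and $\pr(\Pi \geq 1/2) > 0$, because lowering $p$ slightly then leaves the event $\Pi \geq p$ unchanged.
Section~\ref{sec:illustration} shows what can happen in such cases: part of the surplus at the score $0.3$ goes to treated units further up, and the rest is discarded.
The proof accommodates this through a change in the value of $h$ at the single point $p^*$.

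\begin{proposition}\label{prop:atom}
Given Condition~\ref{cond:regular} alone, for a non-wasteful matching,
\[
\est \to \att + \frac{1}{\pbar} \Bigl[ \E\{(2W - 1) Y(0) \ind{\Pi \geq p^*}\} + s(p^*) \mu(p^*) \Bigr]
\quad \text{in } L^1.
\]
The last term is read as zero if $s(p^*) = 0$. Otherwise, $p^*$ is an atom of $\Pi$, so $\mu(p^*)$ is well defined.
\end{proposition}

\section{Discussion}

The proof shows that the limiting bias owes little to optimization.
Greedy matching has the same limit as optimal matching, and so does a matching that minimizes the sum of any strictly increasing function of the score differences.
These procedures may form very different pairs, but the controls they discard have the same limiting distribution.
A practitioner cannot remove the bias by switching among them.

Two features of the propensity score are used: it lies on a line, and the local surplus $1 - 2p$ changes sign only once.
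The extension to arbitrary scores and metrics that S\"avje sketches in his supplement concerns settings that may lack both features, and it is not treated here.

\clearpage

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\LARGE \textbf{Supplement}
\end{center}

\section{Standard facts}\label{sec:facts}

The law of large numbers gives $N_1 / n \to \pbar \in (0, 1/2)$, so $\pr(\Good) \to 1$.

The Glivenko--Cantelli theorem states that, for independent and identically distributed real variables, the empirical frequencies of intervals converge uniformly to their probabilities, almost surely.
For the variables $\Pi_i + 2W_i$ and $t \in [0,1]$, the frequency of $[t, 1]$ minus that of $[t + 2, 3]$ is $S_n(t)$.
Hence $\Delta_n \to 0$ almost surely.

Condition~\ref{cond:regular}(i) gives $\E\{W \mid X, Y(0)\} = \Pi$, and therefore $\E\{W \mid \Pi, Y(0)\} = \Pi$.
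Thus $W$ and $Y(0)$ are independent given $\Pi$, as shown by \citet{Rosenbaum1983}.
It follows that
\[
\eta \E\{Y(0)^2\} \leq \E\{(1 - \Pi) Y(0)^2\} = \E\{(1 - W) Y(0)^2\} \leq \E(Y^2) < \infty
\]
and that $\E\{Y(0) \mid \Pi, W\} = \mu(\Pi)$.

\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

On $\Good$, the estimator involves $2N_1$ distinct units, and $2N_1 \geq 1 + N_1 - W_i$ for each $i$.
By the Cauchy--Schwarz inequality,
\[
\est^2 \leq \frac{2}{N_1} \sum_{i=1}^n Y_i^2 \leq 4 \sum_{i=1}^n \frac{Y_i^2}{1 + N_1 - W_i}.
\]
The final bound also holds outside $\Good$, where $\est = 0$.
The variable $N_1 - W_i$ is independent of $Y_i$ and binomial with parameters $n - 1$ and $\pbar$, so
\[
\E\Bigl( \frac{1}{1 + N_1 - W_i} \Bigr) = \frac{1 - (1 - \pbar)^n}{n \pbar} \leq \frac{1}{n \pbar}.
\]
Taking expectations gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}

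If $\pr(\Pi \geq 1/2) = 0$, then $p^* = 1/2$ and $s(p^*) = 0$.
Otherwise, for $t \leq 1/2$,
\[
s(t) = \pr(\Pi \geq t) \{1 - 2 \pr(W = 1 \mid \Pi \geq t)\}
\]
with a positive first factor, so $t \in A$ if and only if $s(t) \leq 0$.
Since $s(1/2) \leq 0$, and $s(t) = 1 - 2\pbar > 0$ for $t \leq 0$, we have $0 \leq p^* \leq 1/2$.
The function $s$ is left-continuous and positive to the left of $p^*$, so $s(p^*) \geq 0$.
Condition~\ref{cond:closed} gives $s(p^*) \leq 0$.

In both cases, then, $s(p^*) = 0$, and $s(t) = s(t) - s(p^*) = u(t)$ for $t \leq p^*$.
For $t > p^*$, we have $u(t) = 0$ by definition, and $s(t) \leq 0$ because $s$ is nonincreasing up to $1/2$ and nonpositive from there on. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Every control is either unmatched or the match of exactly one treated unit, so
\begin{equation}\label{eq:identity}
S_n(t) - U_n(t) = \frac{1}{n} \sum_{i \in \Treated} \bigl( \ind{\Pi_{m(i)} \geq t} - \ind{\Pi_i \geq t} \bigr).
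\end{equation}
Let $q$ be the score of an unmatched control.
By Definition~\ref{def:nonwasteful}, $\Pi_i \geq q$ implies $\Pi_{m(i)} \geq q$, and $\Pi_i \leq q$ implies $\Pi_{m(i)} \leq q$.
Writing $q+$ for a limit from the right, \eqref{eq:identity} gives
\begin{equation}\label{eq:barrier}
U_n(q) \leq S_n(q)
\qquad \text{and} \qquad
U_n(q+) \geq S_n(q+).
\end{equation}
Now fix $t \in [0, 1]$, and recall that $u$ is nonnegative and nonincreasing.

\emph{Upper bound.}
The inequality $U_n(t) \leq u(t) + \Delta_n$ is trivial if $U_n(t) = 0$.
Otherwise, let $q$ be the smallest score of an unmatched control in $[t, 1]$.
By \eqref{eq:barrier} and \eqref{eq:shape},
\[
U_n(t) = U_n(q) \leq S_n(q) \leq s(q) + \Delta_n \leq u(q) + \Delta_n \leq u(t) + \Delta_n.
\]

\emph{Lower bound.}
The inequality $U_n(t) \geq u(t) - \Delta_n$ is trivial if $t > p^*$, where $u(t) = 0$.
If $t \leq p^*$, then \eqref{eq:shape} gives, for all $r \in [0, t]$,
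\[
S_n(r) \geq s(r) - \Delta_n = u(r) - \Delta_n \geq u(t) - \Delta_n.
\]
If no unmatched control has a score below $t$, then $U_n(t) = U_n(0) = S_n(0)$ by \eqref{eq:identity}, and we take $r = 0$.
Otherwise, let $q < t$ be the largest such score.
Then $U_n(t) = U_n(q+) \geq S_n(q+)$ by \eqref{eq:barrier}, and we let $r \downarrow q$. \qed

\subsection{Proof of Lemma~\ref{lem:outcomes}}

By Lemma~\ref{lem:count} and Section~\ref{sec:facts}, $U_n(t) \to u(t)$ in probability for each $t \in [0,1]$, and hence in $L^1$, as $0 \leq U_n \leq 1$.
In other words,
\begin{equation}\label{eq:test}
\frac{1}{n} \sum_{i=1}^n V_i g(\Pi_i) - \E\{h(\Pi) g(\Pi)\} \to 0 \quad \text{in } L^1
\end{equation}
for $g(p) = \ind{p \geq t}$, and thus for finite linear combinations of such indicators.
These step functions approximate continuous functions uniformly on $[0,1]$, so they are dense in $L^1$ of the distribution of $\Pi$.
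Because $V_i$ and $h$ lie in $[0,1]$, replacing $g$ by $\mu$ changes the left side of \eqref{eq:test} by at most $2 \E|g(\Pi) - \mu(\Pi)|$ in $L^1$ norm, for every $n$.
Hence \eqref{eq:test} holds for $g = \mu$.

Given all scores and treatments, the $V_i$ are fixed, and the residuals $Y_i(0) - \mu(\Pi_i)$ are independent with mean zero.
Therefore
\[
\E\biggl[ \Bigl( \frac{1}{n} \sum_{i=1}^n V_i \{Y_i(0) - \mu(\Pi_i)\} \Bigr)^2 \biggr] \leq \frac{\E\{Y(0)^2\}}{n} \to 0,
\]
which together with \eqref{eq:test} for $g = \mu$ proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:main}}

On $\Good$, subtracting the outcomes of all controls and adding back the unmatched ones gives
\[
\frac{N_1}{n} \, \est = \frac{1}{n} \sum_{i=1}^n (2W_i - 1) Y_i + \frac{1}{n} \sum_{i=1}^n V_i Y_i(0).
\]
Note that $(2W - 1) Y = W \{Y(1) - Y(0)\} + (2W - 1) Y(0)$.
The law of large numbers and Lemma~\ref{lem:outcomes} thus show that, in probability,
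\begin{equation}\label{eq:limit}
\est \to \att + \frac{1}{\pbar} \Bigl[ \E\{(2W - 1) Y(0)\} + \E\{h(\Pi) \mu(\Pi)\} \Bigr].
\end{equation}
Lemma~\ref{lem:moment} makes the sequence uniformly integrable, so the convergence also holds in $L^1$.

Since $W$ and $Y(0)$ are independent given $\Pi$,
\[
\E\{h(\Pi) \mu(\Pi)\} = \E\{(1 - 2W) Y(0) \ind{\Pi < p^*}\},
\]
and the bracket in \eqref{eq:limit} equals $\E\{(2W - 1) Y(0) \ind{\Pi \geq p^*}\}$.
Finally, $s(p^*) = 0$ says that the events $\{W = 1, \Pi \geq p^*\}$ and $\{W = 0, \Pi \geq p^*\}$ each have probability $\pr(\Pi \geq p^*) / 2$.
The bracket is therefore $\pbar \beta$. \qed

\section{Proof of Proposition~\ref{prop:atom}}

Condition~\ref{cond:closed} was used only to pass from $s(p^*) \geq 0$ to $s(p^*) = 0$ in Lemma~\ref{lem:threshold}, so it remains to consider $s(p^*) > 0$.
In that case $p^* < 1/2$, and $p^* = \inf A$ is a limit from the right of points where $s \leq 0$.
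As $s$ is nonincreasing up to $1/2$ and nonpositive from there on, $s(t) \leq 0$ for all $t > p^*$.
Consequently,
\[
0 < s(p^*) \leq s(p^*) - s(p^*+) = (1 - 2p^*) \pr(\Pi = p^*).
\]
Redefine $h(p^*) = s(p^*) / \pr(\Pi = p^*)$, and define $u$ from this $h$ as before.
Then $0 \leq h \leq 1$ and \eqref{eq:shape} both hold.
These are the only properties of $h$ and $u$ used for Lemmas~\ref{lem:count} and~\ref{lem:outcomes}, so \eqref{eq:limit} again holds in $L^1$.
The redefinition adds $s(p^*) \mu(p^*)$ to $\E\{h(\Pi) \mu(\Pi)\}$, which gives the stated limit. \qed

\end{document}
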